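# The sharp boundary for estimating the sparsity index in sparse nonparametric models depends on smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of $d$ variables is observed in Gaussian white noise of intensity $\varepsilon$. It is a sum of $N=\binom dk$ components of $k$ variables each, about $N^{1-\beta}$ of which are active. The active components lie in a Sobolev ball of known smoothness $\sigma$, and their minimal strength is measured by a parameter $\gamma$. We assume that $k$ and $\sigma$ are fixed, $d\to\infty$, and $\log N=o(\varepsilon^{-2k/(2\sigma+k)})$. Zhao, Turcicova and Stepanova showed that almost full selection breaks down at $\beta=\gamma$. We determine how far beyond this line the sparsity itself can be recovered. The answer is a curve $\beta_q(\gamma)$, $q=2\sigma/k$, given by an extremal problem for plurisubharmonic functions. For $\beta<\beta_q(\gamma)$, one estimator, free of $\beta$ and $\gamma$, counts the active components with vanishing relative error. For $\beta>\beta_q(\gamma)$, even $\beta$ has no uniformly consistent estimator. For $0<\gamma<1$, the curve lies strictly between the selection and detection boundaries. Unlike these boundaries, it varies with $\sigma/k$. We also show that a rounded estimate of $\beta$ yields an almost full selector that adapts to all $\beta\in(0,1)$.

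*Keywords:* Gaussian white noise, functional ANOVA model, sparsity index, sharp boundary, plurisubharmonic function

*2020 MSC:* Primary 62G08; Secondary 62G20, 32U05

## 1 Introduction

Consider the Gaussian white noise model
$$dX_\varepsilon(\mathbf t)=f(\mathbf t)\,d\mathbf t+\varepsilon\,dW(\mathbf t),\qquad \mathbf t\in[0,1]^d,$$
where $d=d_\varepsilon\to\infty$ as $\varepsilon\to0$. Zhao, Turcicova and Stepanova [20] found the sharp boundary for identifying almost all active components of a sparse function $f$. Beyond that boundary, no selector succeeds. This article finds the exact limit up to which the *number* of active components can still be recovered in their model.

### 1.1 Sparsity conditions

Fix $k\ge1$ and put $N=\binom dk$, $L=\log N$. Let
$$f(\mathbf t)=\sum_u\eta_uf_u(\mathbf t_u),\qquad \eta_u\in\{0,1\},$$
where $u$ runs over the $k$-element subsets of $\{1,\dots,d\}$ and each $f_u$ integrates to zero in each of its variables. The number of active components is $K=\sum_u\eta_u$. For a fixed $C>1$ and a *sparsity index* $\beta\in(0,1)$, put
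$$H^\beta=\{\eta:K\le CN^{1-\beta}\},\qquad \bar H^\beta=\{\eta:C^{-1}N^{1-\beta}\le K\le CN^{1-\beta}\}.$$

### 1.2 Regularity conditions

The Fourier coefficients of $f_u$ are indexed by $\ell\in(\mathbb Z\setminus\{0\})^k$ and carry the Sobolev weights $(2\pi|\ell|)^\sigma$, where $\sigma>0$ is fixed and known. Arrange the weights as $c_1\le c_2\le\cdots$. Counting lattice points gives
$$c_j^2\sim c_*j^q,\qquad q=2\sigma/k,\qquad c_*^{1/q}=(2\sqrt\pi)^k\,\Gamma(1+k/2).$$
The model of [20] then reads
$$Y_{u,j}=\eta_u\theta_{u,j}/\varepsilon+\xi_{u,j},\qquad \theta_u\in\Theta(r_\varepsilon),\tag{1}$$
where the $\xi_{u,j}$ are independent standard normal and
$$\Theta(r)=\Big\{\theta:\sum_j c_j^2\theta_j^2\le1,\ \sum_j\theta_j^2\ge r^2\Big\}.$$
Signal strength is measured by
$$a_\varepsilon^2(r)=\frac1{2\varepsilon^4}\inf_{\theta\in\Theta(r)}\sum_j\theta_j^4\sim\frac{C_q\,c_*^{1/q}\,r^{4+2/q}}{2\varepsilon^4},\qquad C_q=\frac{2(q+1)}{(2q+1)^{1+1/q}}.\tag{2}$$
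These asymptotics, valid as $r\to0$, are due to Ingster and Suslina [9]; see also Section 2 of [20]. We use the growth condition and the calibration of [20]:
$$L=o\big(\varepsilon^{-2k/(2\sigma+k)}\big),\tag{3}$$
$$a_\varepsilon^2(r_\varepsilon)/(2L)\to\gamma\in(0,\infty).\tag{4}$$

### 1.3 Problem statement

In model (1), the exact selection boundary is $\gamma=(1+\sqrt{1-\beta})^2$, see [19]. The almost full selection boundary is $\beta=\gamma$, see [2] for $k=1$ and [20] in general. For additive models, Gayraud and Ingster [7] recovered the detection boundary of sparse normal mixtures [6, 8], namely
$$\beta_D(\gamma)=\begin{cases}1/2+\gamma,&0<\gamma\le1/4,\\ 1-(1-\sqrt\gamma)^2,&1/4<\gamma<1.\end{cases}$$
Detection rates for general function spaces are in [12]. In all three sharp boundaries, $\sigma$ and $k$ enter only through the calibration (4).

The selector of [20] adapts to $\beta$ by Lepski's method, assuming that $\beta$ lies in a known compact subinterval of $(0,1)$. In their Section 1.3, the authors consider estimating $\beta$ instead, and doubt that this can produce a suitable selector. This raises the question of when $\beta$ can be estimated in model (1).

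The closest earlier results concern scalar normal means. The estimator of the proportion of nonzero means due to Meinshausen and Rice [15] is consistent for $\beta<(1+\gamma)/2$. Cai, Jin and Low [3] reach the detection boundary when all nonzero means are equal. Carpentier and Verzelen [5] treat unequal means up to constant factors.

We find the sharp boundary in model (1) for every $\sigma$ and $k$. It differs from both of these scalar curves. Moreover, no curve in the $(\beta,\gamma)$ plane serves for all $\sigma$ and $k$, because the boundary depends on the shape of $\Theta(r)$ and not only on $a_\varepsilon(r)$.

Several of our tools are borrowed. Unbiased estimation of an approximating polynomial comes from [14] and [4], and sample splitting by added noise is used as in [4]. The stopping rule is of Lepski's type [13]. The duality between priors and linear estimators follows [10] and [17]; the latter also uses one-variable complex analysis to evaluate the dual problem.

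### 1.4 Notation

Limits are taken as $\varepsilon\to0$. For a Euclidean space $E$, points of its complexification $E_{\mathbb C}$ are written $z=x+iy$, with $|z|^2=|x|^2+|y|^2$. For real $e$, the map $z\mapsto\langle z,e\rangle$ is complex linear. A function is *plurisubharmonic* (psh) if it is upper semicontinuous and, on every complex line, subharmonic or identically $-\infty$. A supremum over $\theta$ is over all collections with $\theta_u\in\Theta(r_\varepsilon)$.

## 2 Construction of the boundary and of the estimator

### 2.1 The boundary

Let $W\subset E$ be closed and convex, and put
$$\Phi_{\beta,W}(z)=\min\Big\{\frac12-\beta+|z|^2,\ \ \frac{1-\beta}2+\operatorname{dist}(z,W)^2\Big\},\qquad z\in E_{\mathbb C}.$$
Call $U$ a *$\beta$-peak function* at $v\in W$ if it is psh on $E_{\mathbb C}$ and
$$U(v)=0,\qquad U\le0\ \text{on }W,\qquad U\le\Phi_{\beta,W}\ \text{on }E_{\mathbb C}.$$
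Let $\mathfrak b(v,W)$ be the supremum of those $\beta\le1$ for which such a function exists. Put $\mathfrak b(W)=\inf_{v\in W}\mathfrak b(v,W)$, with $\mathfrak b(\emptyset)=1$.

Informally, $N^{U}$ is the modulus of the mean of a score given to one component, continued to complex parameters. The two terms of $\Phi_{\beta,W}$ limit the variance of the score on inactive and on active components.

Three properties follow from the definition.

- **(P1)** If a linear map $\Pi$ of norm at most 1 sends $W$ into $W'$, then $\mathfrak b(v,W)\ge\mathfrak b(\Pi v,W')$. To see this, compose with $\Pi$.
- **(P2)** For $v\ne0$, $\mathfrak b(v,W)\ge\min\{1,(1+|v|^2)/2\}$. Take $U(z)=-\operatorname{Re}\big(\langle z-v,v/|v|\rangle^2\big)$.
- **(P3)** For $0<t\le1$, $\mathfrak b(tv,tW)-\frac12\ge t^2\big(\mathfrak b(v,W)-\frac12\big)$. Take $t^2U(z/t)$.

The rescaled squared Fourier coefficients of an active component are described by the sets
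$$V(A,B)=\Big\{v\in L_2(0,\infty):v\ge0,\ \int v(t)\,dt\ge A,\ \int t^qv(t)\,dt\le B\Big\}.$$
The dilations $v\mapsto\sqrt\lambda\,v(\lambda\,\cdot)$ are isometries. They carry one such set onto another whenever the two have the same value of
$$\gamma(A,B)=C_qA^{2+1/q}B^{-1/q}.$$

If $A=(2q+1)B$, a multiple $v^*=\kappa(1-t^q)_+$ satisfies both integral constraints with equality. Then
$$\langle v,v^*\rangle\ge\kappa(A-B)=|v^*|^2=\gamma(A,B),\qquad v\in V(A,B).\tag{5}$$
Hence, for all $A$ and $B$, the point $v^*$ of $V(A,B)$ nearest to the origin has $|v^*|^2=\gamma(A,B)$. It is an $L_2$-limit of step functions in $V(A,B)$: approximate the nearest point of $V(A',B')$, with $A'\downarrow A$ and $B'\uparrow B$.

For a partition $0=t_0<\dots<t_n$, let $I_i=(t_{i-1},t_i]$. The corresponding *step space* $E$ has the orthonormal basis $|I_i|^{-1/2}\mathbf 1_{I_i}$, which identifies it with $\mathbb R^n$. The section $V(A,B)\cap E$ is a compact polytope. Define
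$$\beta_q(\gamma)=\inf_E\ \mathfrak b\big(V(A,B)\cap E\big),\qquad\text{where }\gamma(A,B)=\gamma,\tag{6}$$
the infimum being over all step spaces.

By (P1), the choice of $(A,B)$ is irrelevant and $\beta_q$ is nondecreasing. By (P3), $(\beta_q(\gamma)-\frac12)/\gamma$ is nonincreasing, so $\beta_q$ is continuous. By (P2), $\beta_q(\gamma)\ge\min\{1,(1+\gamma)/2\}$.

To connect (6) with model (1), define $m=m_\varepsilon$ by
$$2c_*\varepsilon^2\sqrt L\,m^{q+1/2}=1.$$
Condition (3) says precisely that $L/m\to0$. Let $A(\gamma)$ solve $\gamma(A,1)=\gamma$, and let $r(\gamma)$ solve $c_*m^qr^2=A(\gamma)$. By (2) and the monotonicity of $a_\varepsilon$, condition (4) is equivalent to $r_\varepsilon\sim r(\gamma)$.

Given a partition, put
$$\mathcal J_i=\{j:j/m\in I_i\},\qquad m_i=\#\mathcal J_i\sim m|I_i|,\qquad Q_i(\vartheta)=\frac1{2\sqrt{Lm_i}}\sum_{j\in\mathcal J_i}\vartheta_j^2 .$$
We regard $Q=(Q_1,\dots,Q_n)$ as an element of $E$. Its integral over $I_i$ is
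$$|I_i|^{1/2}Q_i(\theta/\varepsilon)=(1+o(1))\,c_*m^q\sum_{j\in\mathcal J_i}\theta_j^2,\tag{7}$$
where the $o(1)$ does not depend on $\theta$.

### 2.2 The estimator

First fix $\gamma>0$ and $b\in(1/2,\beta_q(\gamma))$, and write $A=A(\gamma)$. By continuity, choose $\tau\in(0,1/3)$ such that $\beta_q\big(\gamma((1-3\tau)A,1+3\tau)\big)>b$. Then choose a partition with
$$4t_1^{q+1/2}\le\tau^2,\qquad At_1^q\le1,\qquad t_n^{-q}\le\tau A,\qquad (t_i/t_{i-1})^q\le1+\tau\quad(i\ge2).\tag{8}$$
Put $W=V((1-3\tau)A,1+3\tau)\cap E$, so that $\mathfrak b(W)>b$. Adding a small positive constant on $(0,t_n]$ to $At_1^{-1}\mathbf 1_{I_1}$ gives an interior point of $W$. The following lemma is proved in the Appendix.

**Lemma 1.** *Let $W\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $1/2<b<\mathfrak b(W)$. There are $\delta\in(0,1-b)$, $M>0$ and, for all large $N$, real polynomials $G=G_N$ such that $\sup_W|G-1|\to0$ and*
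$$|G(z)|\le N^{\min\{\Phi_{b,W}(z)-\delta,\ M(1+|z|)\}},\qquad z\in\mathbb C^n.$$

Define the real polynomial $g(y)=\mathrm E\,G(Q(y+i\xi))$, where $\xi$ is a standard normal vector. Let $\bar g$ be $g$ clipped to $[-T,T]$, where $T=N^{1-b-\delta/2}$.

From the observation $Y$ of one component and an independent standard normal vector $\xi'$, form
$$Y'=\sqrt\tau\,Y+\sqrt{1-\tau}\,\xi',\qquad Y''=\sqrt{1-\tau}\,Y-\sqrt\tau\,\xi'.$$
These vectors are independent and have identity covariance. We use $Y'$ to recognize very strong components and $Y''$ to score the others:
$$R=\frac{\sum_{j\in\mathcal J_1}(Y_j'^2-1)}{2\sqrt{Lm_1}},\qquad \psi(Y)=\mathrm E\big[\mathbf 1(R>2)+\mathbf 1(R\le2)\,\bar g(Y'')\,\big|\,Y\big].$$
The nonadaptive estimator is
$$\hat K(b,\gamma)=\sum_u\big(\psi(Y_u)-\mathrm E_0\psi\big).$$

To remove $b$ and $\gamma$, take an integer $J\ge2$ and put $b_0=0$ and
$$\gamma_j=\frac jJ,\qquad b_j=\frac12+\Big(1-\frac1J\Big)\Big(\beta_q(\gamma_j)-\frac12\Big),\qquad \hat K_j=\hat K(b_j,\gamma_j),\qquad 1\le j\le J.$$
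Let $\hat\jmath$ be the first $j$ with $\hat K_j\ge N^{1-b_j}$. Define
$$\hat K=\min\big\{\hat K_{\hat\jmath},\,2N^{1-b_{\hat\jmath-1}},\,N\big\},\qquad \hat\beta=1-L^{-1}\log\max(\hat K,1),\tag{9}$$
with $\hat K=0$ if there is no such $j$. Finally, let $J=J_\varepsilon\to\infty$ slowly, as specified in the proof of Theorem 1.

## 3 Main results

In Theorems 1, 2 and 4, $k$ and $\sigma$ are fixed, $d\to\infty$, and (3) holds. We begin with the upper bound.

**Theorem 1.** *The estimator (9) does not depend on $\beta$, $\gamma$ or $r_\varepsilon$. If (4) holds and $0<\beta<\beta_q(\gamma)$, then for some $\kappa_\varepsilon\to0$ and all small $\varepsilon$,*
$$\sup_{\eta\in\{0,1\}^N}\sup_\theta\ \mathrm P_{\theta,\eta}\Big(|\hat K-K|>\kappa_\varepsilon(K+N^{1-\beta})\Big)\le N^{-2}.$$
*In particular, $\hat K/K\to1$ and $\hat\beta\to\beta$ in probability, uniformly over $\eta\in\bar H^\beta$ and $\theta$.*

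On the other side of the curve, $K$ cannot be found even to within a small power of $N$.

**Theorem 2.** *If (4) holds and $\beta_q(\gamma)<\beta<1$, then for every sufficiently small $\delta>0$,*
$$\inf_\varphi\Big\{\sup_{\eta\in\bar H^{\beta+\delta}}\sup_\theta\mathrm E_{\theta,\eta}\varphi+\sup_{\eta\in\bar H^\beta}\sup_\theta\mathrm E_{\theta,\eta}(1-\varphi)\Big\}\to1,$$
*where the infimum is over all tests. Hence no estimator of the sparsity index is uniformly consistent on $\bar H^\beta\cup\bar H^{\beta+\delta}$, and no estimator of $K$ satisfies the conclusion of Theorem 1.*

The next theorem locates the boundary. Its benchmark is the one-dimensional quantity
$$\beta_\infty(\gamma)=\mathfrak b(\sqrt\gamma,\mathbb R),$$
which does not involve $q$.

**Theorem 3.** *For every $\gamma\in(0,1)$ there is $c(\gamma)>0$ such that, for all $q>0$,*
$$\beta_\infty(\gamma)+\frac{c(\gamma)}{q+1}\ \le\ \beta_q(\gamma)\ \le\ \frac12+\Lambda_q\Big(\beta_\infty(\gamma)-\frac12\Big),\qquad \Lambda_q=(2q+1)^{1/q}\Big(1+\frac1{2q}\Big)^2.\tag{10}$$
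*Moreover,*
$$\beta_q(\gamma)<\beta_D(\gamma),\qquad \frac{1+\gamma}2\le\beta_\infty(\gamma)\le\frac12+\frac\pi4\gamma.$$

Thus $\gamma<(1+\gamma)/2<\beta_q(\gamma)<\beta_D(\gamma)$ for $\gamma\in(0,1)$. The new curve therefore divides the region of no selection in the phase diagram of [20].

Since $\Lambda_q=1+O(q^{-1}\log q)$, the difference $\beta_q-\beta_\infty$ is positive for every $q$, and its order lies between $1/q$ and $(\log q)/q$ as $q\to\infty$. Given $q$ and $\gamma\in(0,1)$, we thus have $\beta_{q'}(\gamma)<\beta_q(\gamma)$ for all large $q'$. For $\beta$ between these values, the two models have the same $\beta$ and $\gamma$, yet the sparsity index can be estimated only in the less smooth one.

The reason is that the least favourable signal saturates the Sobolev constraint, so it cannot be amplified within the class. Step 3 of the proof turns this restriction into a gain for the statistician.

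We now return to selection. For $b\in(0,1)$, let $S_u(b)$ be the weighted chi-square statistic of [20]:
$$S_u(b)=\sum_j\omega_j(Y_{u,j}^2-1),\qquad \sum_j\omega_j^2=1/2.$$
Its weights are proportional to the squares of the minimizer in (2), at the radius where $a_\varepsilon^2=2bL$. Let $\tilde\beta$ be the smallest multiple of $1/J'$ that is at least $\hat\beta+2/J'$, where the integer $J'\to\infty$ slowly. Put
$$\hat\eta_u=\mathbf 1\Big(S_u(\tilde\beta)>\sqrt{2\tilde\beta L}\Big),$$
and $\hat\eta=0$ if $\tilde\beta\ge1$.

**Theorem 4.** *The family $J'$ can be chosen, independently of $\beta$ and $r_\varepsilon$, so that for every $\beta\in(0,1)$ the condition $\liminf a_\varepsilon^2(r_\varepsilon)/(2L)>\beta$ implies*
$$\sup_{\eta\in H^\beta}\sup_\theta N^{\beta-1}\,\mathrm E_{\theta,\eta}\sum_u|\hat\eta_u-\eta_u|\to0.$$

We have no closed form for $\beta_q$, and we do not treat the case $\beta=\beta_q(\gamma)$. The estimator rests on an existence theorem for holomorphic functions and is not offered as a practical algorithm.

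## 4 Extensions

Let $f$ now contain components of all orders $k=1,\dots,s$, with $s$ fixed, as in Section 5 of [20]. We then observe $s$ independent models (1) with a common $\sigma$. We say that the sparsity index is $\beta$ if the pattern of each order belongs to its own set $\bar H^\beta$.

**Theorem 5.** *Let $s$ and $\sigma$ be fixed, $d\to\infty$ and $\varepsilon^2(\log d)^{1+2\sigma}\to0$. Suppose that (4) holds at order $k$ with limit $\gamma^{(k)}$, and put*
$$\bar\beta=\max_{1\le k\le s}\beta_{2\sigma/k}(\gamma^{(k)}).$$
*There is an estimator of the sparsity index, depending on the $\gamma^{(k)}$, that is uniformly consistent at each $\beta\in(0,\bar\beta)$. If $\bar\beta<\beta<1$ and $\delta>0$ is small enough, the minimax sum of error probabilities for testing index $\beta$ against index $\beta+\delta$ tends to one.*

The dependence on $q$ can be seen within a single signal. Give all orders the same $\gamma\in(0,1)$ and take $\sigma=s/2$. Order $s$ then has $q=1$, while order 1 has $q=s$. For large $s$, (10) gives $\beta_s(\gamma)<\beta_1(\gamma)$. For $\beta$ between these values, the interactions of the highest order can be counted, but the main effects cannot.

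## 5 Proofs of Theorems

We use the two-constants, three-lines, Phragmén–Lindelöf and gluing theorems for subharmonic functions [18]. We also need the following standard facts, see [11, 18].

**Fact 1.**

*(a) If psh functions $U_j$, defined on balls exhausting $\mathbb C^n$, are locally uniformly bounded above, then the upper semicontinuous regularization of $\limsup U_j$ is psh.*

*(b) A subharmonic function on $\mathbb C$ that is nonpositive on an open segment is nonpositive at its endpoints.*

*(c) Let $U$ be psh and at most $C_0\ge0$ on the complex ball of radius $r$ about a real point $x$, and nonpositive at the real points of this ball. Then $U(x+iy)\le2C_0|y|/r$ for $|y|<r$.*

Part (c) is the two-constants theorem in a half-disc.

### Proof of Theorem 1

In Steps 1–3, we fix $(b,\gamma)$ as in Section 2.2 and assume that the active components lie in $\Theta(r(\gamma))$. Write $\vartheta=\theta/\varepsilon$.

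*Step 1. If $\theta\in\Theta(r(\gamma))$ and $Q_1(\vartheta)\le4/\tau$, then $(1-\tau)Q(\vartheta)\in W$ for all small $\varepsilon$.*

The Sobolev constraint gives $c_*m^q\sum_{j>mt_n}\theta_j^2\le(1+o(1))t_n^{-q}$. By (7) and (8), uniformly in $\theta$,
$$\int Q(\vartheta)\ge(1-\tau)A-o(1),\qquad \int t^qQ(\vartheta)\le\frac4\tau t_1^{q+1/2}+(1+\tau)(1+o(1))\le1+2\tau+o(1).$$
The claim follows.

*Step 2. Moments of $g$.*

Let $Y\sim\mathcal N(\vartheta,I)$ and expand $G(Q(\vartheta+h))=\sum_\alpha g_\alpha h^\alpha$. Then $g(\vartheta+\xi)=\sum_\alpha g_\alpha\mathrm{He}_\alpha(\xi)$, where the $\mathrm{He}_\alpha$ are the Hermite polynomials. Therefore
$$\mathrm Eg(Y)=G(Q(\vartheta)),\qquad \mathrm Eg^2(Y)=\sum_\alpha\alpha!\,g_\alpha^2=\mathrm E|G(Q(\vartheta+Z))|^2,\tag{11}$$
where the $Z_j$ are independent standard complex normal variables, $\mathrm E|Z_j|^2=1$.

Suppose that $\mu=Q(\vartheta)\in W\cup\{0\}$, and put $D=Q(\vartheta+Z)-\mu$. For complex $t$ with $|t|<1$, Gaussian integration gives
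$$\mathrm E\exp\operatorname{Re}\big(t(2\vartheta_jZ_j+Z_j^2)\big)\le(1-|t|^2)^{-1/2}\exp\frac{|t|^2\vartheta_j^2}{1-|t|}.$$
For fixed $\lambda\in\mathbb C^n$, apply this on $\mathcal J_i$ with $t=2\bar\lambda_i\sqrt{L/m_i}\to0$. Since $|t|^2\sum_{\mathcal J_i}\vartheta_j^2=O(L\sqrt{L/m})=o(L)$, we obtain, uniformly in $\vartheta$,
$$\mathrm E\,N^{4\operatorname{Re}\sum_i\bar\lambda_iD_i}\le N^{2|\lambda|^2+o(1)}.\tag{12}$$

Put $c=\frac12-b-\delta$ if $\mu=0$, and $c=\frac{1-b}2-\delta$ if $\mu\in W$. By Lemma 1, for a constant $M'$,
$$L^{-1}\log|G(\mu+w)|\le\min\{c+|w|^2,\ M'(1+|w|)\}.$$
There is a fixed finite set $\mathcal L\subset\mathbb C^n$ for which the right side is at most
$$c+\frac\delta4+\max_{\lambda\in\mathcal L}\Big(2\operatorname{Re}\sum_i\bar\lambda_iw_i-|\lambda|^2\Big).$$
Indeed, large positive and negative multiples of the $2n$ real coordinate vectors handle all $w$ outside some ball. A fine net handles the ball, because the bracket equals $|w|^2-|w-\lambda|^2$.

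Bounding the maximum of exponentials by their sum and using (11) and (12), we get, for small $\varepsilon$,
$$\mathrm Eg^2(Y)\le N^{1-2b-\delta}\ \text{ if }\mu=0,\qquad \mathrm Eg^2(Y)\le N^{1-b-\delta}\ \text{ if }\mu\in W.\tag{13}$$

*Step 3. The nonadaptive estimator.*

By Lemma 8.1 of [1], a chi-square variable with $m_1$ degrees of freedom and noncentrality $\nu$ deviates from its mean by more than $2\sqrt{(m_1+2\nu)x}+2x$, in a given direction, with probability at most $e^{-x}$. Take $x=3L$, and $\nu=0$ or $\nu=8\sqrt{Lm_1}$. Since $L=o(m_1)$ and the variable is stochastically increasing in $\nu$,
$$\mathrm P_0(R>2)\le N^{-3},\qquad \mathrm P_\theta(R\le2)\le N^{-3}\quad\text{if }\tau Q_1(\vartheta)\ge4.$$
For an inactive component, this and (13) give $\mathrm E_0\psi^2\le2N^{1-2b-\delta}$. In particular, $\mathrm E_0\psi\to0$.

For an active component with $Q_1(\vartheta)\le4/\tau$, Step 1 allows us to apply (11) and (13) to $Y''$. Clipping changes the mean by at most $\mathrm Eg^2/T\le N^{-\delta/2}$, so $\mathrm E\bar g(Y'')\to1$. For an active component with $Q_1(\vartheta)>4/\tau$, we use instead $|\bar g|\le N$ and $\mathrm P_\theta(R\le2)\le N^{-3}$. As $R$ and $Y''$ are independent, in both cases, uniformly in $\theta$,
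$$\mathrm E_\theta\psi\to1,\qquad \mathrm E_\theta\psi^2\le2N^{1-b-\delta}.$$

Thus $\hat K(b,\gamma)$ has mean $(1+o(1))K$ and variance at most $2N^{1-b-\delta}(K+N^{1-b})$. Its summands are independent and bounded by $2T$. Bernstein's inequality bounds the probability of a deviation larger than $N^{-\delta/4}(K+N^{1-b})$ by $2\exp(-\mathrm{const}\cdot N^{\delta/4})$. Hence, for each fixed $J$ and all small $\varepsilon$,
$$\mathrm P\Big(|\hat K(b,\gamma)-K|>J^{-1}(K+N^{1-b})\Big)\le N^{-3}.\tag{14}$$

*Step 4. Adaptation.*

Let $J_\varepsilon\le N$ tend to infinity so slowly that (14) holds for every pair $(b_j,\gamma_j)$, $j\le J_\varepsilon$, on its class $\Theta(r(\gamma_j))$. This choice does not involve the true $\beta$, $\gamma$ or $r_\varepsilon$.

Given $\beta<\beta_q(\gamma)$, fix $\gamma'<\min(\gamma,1)$ with $\beta_q(\gamma')>\beta$, and put $j_0=\lceil J\gamma'\rceil$. For small $\varepsilon$, we have $r_\varepsilon\ge r(\gamma_j)$ for all $j\le j_0$, and $b_{j_0}-\beta$ is positive and bounded away from zero. With probability at least $1-N^{-2}$, none of the events in (14) with $j\le j_0$ occurs. Assume this.

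If $\hat\jmath\le j_0$, stopping implies $K\ge(1-o(1))N^{1-b_{\hat\jmath}}$, and so $\hat K_{\hat\jmath}=(1+o(1))K$. Not having stopped earlier implies $K\le(1+o(1))N^{1-b_{\hat\jmath-1}}$. Hence $\hat K=(1+o(1))K$.

Otherwise, both $K$ and $\hat K$ are at most $2N^{1-b_{j_0}}=o(N^{1-\beta})$. ∎

### Proof of Theorem 2

*Step 1. Priors for one component.*

By (6) and continuity, there are $A''>A(\gamma)$, $B''<1$ and a step space $E$ with $\mathfrak b(V(A'',B'')\cap E)<\beta$. Take $A'\in(A(\gamma),A'')$ and $B'\in(B'',1)$. The larger polytope $W=V(A',B')\cap E$ has nonempty interior, and $\mathfrak b(W)<\beta$ by (P1).

Put $s_i(v)=2v_i\sqrt{L/m_i}$. For $v\in W$, draw independent $\theta_j/\varepsilon\sim\mathcal N(0,s_i(v))$ for $j\in\mathcal J_i$, and set the remaining coefficients to zero. Then, uniformly in $v$,
$$c_*m^q\,\mathrm E\sum_j\theta_j^2\to\int v\ge A',\qquad \mathrm E\sum_jc_j^2\theta_j^2\to\int t^qv\le B'.$$
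Both random sums are combinations of $O(m)$ independent $\chi_1^2$ variables with coefficients $O(1/m)$. Since $m/L\to\infty$, Bernstein's inequality gives $\theta\in\Theta(r_\varepsilon)$ with probability at least $1-N^{-2}$, uniformly in $v$.

Under this prior, the observations in $\mathcal J_i$ are independent $\mathcal N(0,1+s_i(v))$. Let $p_v$ be the joint density over all blocks; the other observations are pure noise and can be ignored. The formula for $p_v$ extends holomorphically to complex $z$ in any fixed ball, once $\varepsilon$ is small. Gaussian integration gives
$$\int\frac{|p_z|^2}{p_v}=\prod_{i=1}^n\Big(1-\frac{|s_i(z)-s_i(v)|^2}{(1+s_i(v))^2}\Big)^{-m_i/2}=N^{2|z-v|^2+o(1)},\tag{15}$$
uniformly for $z$ in that ball and $v\in W\cup\{0\}$.

*Step 2. The closest pair of mixtures.*

Fix $\delta\in(0,1-\beta)$ and put $\pi_1=N^{-\beta}$, $\pi_0=N^{-\beta-\delta}/2$. Let $\nu_*$ be uniform on a $1/L$-net of $W$ with $O(L^n)$ points. For probability measures $\nu_0,\nu_1$ on $W$, write $p_\nu=\int p_v\,d\nu(v)$ and
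$$M_i=(1-\pi_i-\pi_0)p_0+\pi_ip_{\nu_i}+\pi_0p_{\nu_*},\qquad i=0,1.$$
For small $\varepsilon$, we have $M_0\ge w:=p_0/2+\pi_0p_{\nu_*}$. The differences
$$M_1-M_0=\pi_1(p_{\nu_1}-p_0)-\pi_0(p_{\nu_0}-p_0)$$
form a compact convex subset of $L_2(1/w)$. Let $D$ be its element of least norm, and let $h$ be that norm. We claim that, for every sufficiently small $\delta$,
$$h^2\le N^{-1-\delta}\quad\text{for all small }\varepsilon.\tag{16}$$

Suppose that (16) fails for a given $\delta$, and consider $\varepsilon\to0$ along a sequence with $h^2>N^{-1-\delta}$. Define the holomorphic function
$$F(z)=\int(p_z-p_0)D/w.$$
By the minimality of $D$,
$$\pi_1F(v)-\pi_0F(v')\ge h^2,\qquad v,v'\in W.$$
Consequently $F\ge h^2/\pi_1$ on $W$, and $\min_WF\ge\frac12N^{-\delta}\max_WF$.

The Cauchy–Schwarz inequality now gives
$$\frac{|F(z)|}{\max_WF}\le\frac{\pi_1}h\Big\{\Big(\int\frac{|p_z|^2}w\Big)^{1/2}+\sqrt2\Big\},\qquad \frac{\pi_1}h\le N^{1/2-\beta+\delta/2}.$$
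Applying (15) with $v=0$, and with the net point closest to $z$, we get
$$\int|p_z|^2/w\le N^{\min\{2|z|^2,\ \beta+\delta+2\operatorname{dist}(z,W)^2\}+o(1)}.$$
So, for a small enough $\varepsilon$ in the sequence, $U_\delta=L^{-1}\log(|F|/\max_WF)$ is psh on a ball containing $W$ and $\{|z|<1/\delta\}$. On this ball,
$$U_\delta\le\Phi_{\beta,W}+2\delta,\qquad\text{and}\qquad -2\delta\le U_\delta\le0\ \text{ on }W.$$

If (16) fails for a sequence $\delta_j\to0$, let $U$ be the regularization of $\limsup U_{\delta_j}$. By Fact 1(a), $U$ is psh. Clearly $U\le\Phi_{\beta,W}$, and $U\ge0$ on $W$. Fact 1(c) applies uniformly in $j$, so $U\le0$ in the interior of $W$. Fact 1(b), applied on lines through an interior point, extends this to all of $W$.

Thus $U$ is a $\beta$-peak function at every point of $W$. This contradicts $\mathfrak b(W)<\beta$ and proves (16).

*Step 3. Conclusion.*

Take $\nu_0,\nu_1$ attaining $h$, and draw the $N$ components independently from the prior that generates $M_i$. By (16),
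$$\chi^2\big(M_1^{\otimes N}\,\|\,M_0^{\otimes N}\big)\le(1+h^2)^N-1\to0.$$
In probability, $K/N^{1-\beta}\to1$ for $i=1$, and $K/N^{1-\beta-\delta}\to1$ for $i=0$. By Step 1, all active components lie in $\Theta(r_\varepsilon)$ with probability at least $1-1/N$. Conditioning each prior on its hypothesis therefore changes it by $o(1)$ in total variation, and the theorem follows. ∎

### Proof of Theorem 3

Write $a=\sqrt\gamma$ and $a_*=\min(2a,1)$, and omit the argument $\gamma$ where possible. Then
$$\beta_D=\frac{1+a_*^2}2-(a_*-a)^2.\tag{17}$$

*Step 1. Both $\beta_q$ and $\beta_\infty$ are smaller than $\beta_D$.*

Fix $C_1$. Let a closed convex set $W$ contain points $v^0,v^1$ with
$$|a_0-a|\le\kappa\ \text{ for }a_0=|v^0|,\qquad |v^1|\le C_1,\qquad \langle v^1-v^0,v^0\rangle\ge\gamma/2.$$
We show that there is no $(\beta_D-\kappa)$-peak function $U$ at $v^0$ if $\kappa=\kappa(\gamma,C_1)>0$ is small enough.

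Suppose that there is one, and put $e=v^0/a_0$. For all $w$ in a ball whose radius depends only on $\gamma$,
$$U(v^0+w)\le3\kappa+2\lambda\operatorname{Re}\langle w,e\rangle+|w|^2,\tag{18}$$
where $\lambda=a_0$ if $a\le1/2$, and $\lambda=1-a_0$ otherwise.

For $a\le1/2$, this follows from the first term of $\Phi$. For $a>1/2$, fix $z'\perp e$ and consider
$$\zeta\mapsto U(\zeta e+z')+\operatorname{Re}(1-\zeta)^2-|z'|^2,\qquad 1/2\le\operatorname{Re}\zeta\le(1+a_0)/2.$$
This function is bounded above. On the left and right edges, the first and second terms of $\Phi$, respectively, bound it by $(1-a_0)^2+3\kappa$. The three-lines theorem gives (18).

Now put $f(\zeta)=U(v^0+\zeta(v^1-v^0))-2\lambda\langle v^1-v^0,e\rangle\operatorname{Re}\zeta$. For small $\rho$,
$$f(0)=0,\qquad f\le3\kappa+C_2\rho^2\ \text{ on }|\zeta|\le\rho,\qquad f\le-C_3\rho\ \text{ on }[\rho/2,\rho],$$
with $C_2,C_3>0$ depending only on $\gamma$ and $C_1$. The two-constants theorem in the slit disc gives $0\le3\kappa+C_2\rho^2-\omega C_3\rho$, with an absolute constant $\omega>0$. This is false if first $\rho$ and then $\kappa$ are taken small.

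For $\beta_\infty$, apply this with $W=\mathbb R$, $v^0=a$ and $v^1=2a$.

For $\beta_q$, let $A=A(\gamma)$, and let $v^*$ and $v^{**}$ be the nearest points of $V(A,1)$ and $V(2A,1)$. Since $v^{**}/2\in V(A,1)$, we have $\langle v^{**},v^*\rangle\ge2\gamma$. Take for $v^0,v^1$ step functions in $V(A,1)$ close to $v^*,v^{**}$, and for $W$ a section containing both.

From now on, put $\Delta=\beta_D-\beta_\infty>0$.

*Step 2. Growth of $\beta_\infty$.* We show that
$$\beta_\infty(\bar a^2)\ge\beta_\infty(\gamma)+\Delta\min(1,\bar a-a),\qquad \bar a\ge a.\tag{19}$$
For $\bar a\ge a_*$, this follows from (P2) and (17). Otherwise, write $\bar a=a+t(a_*-a)$, so that $\bar a-a\le t<1$. If $U$ is a $\beta$-peak function at $a$ for $W=\mathbb R$, put
$$\tilde U(z)=(1-t)U(z-\bar a+a)-t\operatorname{Re}(z-\bar a)^2.$$
We have $-\operatorname{Re}(z-\bar a)^2\le\min\{|z-\bar a+a_*|^2-a_*^2/2,\ y^2\}$ and
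$$(1-t)|z-\bar a+a|^2+t|z-\bar a+a_*|^2=|z|^2+t(1-t)(a_*-a)^2.$$
By (17), $\tilde U$ is a $((1-t)\beta+t\beta_D)$-peak function at $\bar a$. This proves (19). In particular, $\beta_\infty$ is nondecreasing.

*Step 3. The left inequality in (10).*

Put $\beta'=\beta_\infty+\Delta/2<\beta_D$. We first find $\rho=\rho(\gamma)\in(0,a)$ such that the half-line $(-\infty,a]$ has a $\beta'$-peak function at every $x_0\in[a-\rho,a]$.

With $P(z)=-(a_*-z)^2$ and a small $\kappa>0$, define
$$U_2(z)=(1-\kappa)\Big\{\operatorname{Re}P(z)-P(x_0)+\rho P'(x_0)\log\Big|1-\frac{z-x_0}\rho\Big|\Big\}.$$
This function is subharmonic, since $0<P'(x_0)\le2$, and it vanishes at $x_0$. By the concavity of $P$ and of the logarithm, it is nonpositive for real $z\le x_0+\rho$.

The logarithmic term is at most $2\sqrt{\rho|z-x_0|}$. For small $\rho$ this is at most $\kappa(1+|z-a_*|^2)$, and also $-P(x_0)\le(a_*-a)^2+\kappa$. Hence, with $\lambda=(1-\kappa)^2$,
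$$U_2(z)\le(a_*-a)^2+2\kappa+y^2-\lambda(a_*-x)^2.$$
Next,
$$\lambda(a_*-x)^2+x^2\ge\frac{\lambda a_*^2}{1+\lambda},\qquad \lambda(a_*-x)^2+(x-a)_+^2\ge\frac{\lambda(a_*-a)^2}{1+\lambda}.$$
By (17), $(a_*-a)^2-a_*^2/2=\frac12-\beta_D$ and $(a_*-a)^2\le1-\beta_D$. Therefore $U_2\le\Phi_{\beta',(-\infty,a]}$ when $\kappa$ is small, as required.

Now use the normalization of (5), with $\gamma(A,B)=\gamma$. Put $e_2=\sqrt{2q+1}\,t^q\mathbf 1_{(0,1]}$, a unit vector, and write
$$v^*=a(\alpha_1e_1+\alpha_2e_2),\qquad e_1\perp e_2,\quad |e_1|=1,\quad \alpha_1,\alpha_2>0.$$
Then $\alpha_1^2+\alpha_2^2=1$, and direct integration gives
$$\alpha_2^2=\frac1{2(q+1)}.$$
For $v\in V(A,B)$, the constraint $\int t^qv\le B$ gives $\langle v,e_2\rangle\le\langle v^*,e_2\rangle$. Together with (5), this yields
$$\langle v,e_1\rangle\ge a\alpha_1,\qquad \langle v,e_2\rangle\le a\alpha_2,\qquad |v-v^*|^2\le|v|^2-\gamma.\tag{20}$$

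Let $W$ be any section of $V(A,B)$ and let $v\in W$. There are two cases.

Suppose that $|v|^2\le\gamma+\rho^2\alpha_2^2$. By (20), $x_0=\langle v,e_2\rangle/\alpha_2$ lies in $[a-\rho,a]$; let $U_2$ be the function above. For any $\beta<\beta_\infty$, (19) and (20) provide a $\beta$-peak function $U_1$ for $\mathbb R$ at $\langle v,e_1\rangle/\alpha_1$. Put
$$U(z)=\alpha_1^2U_1\big(\langle z,e_1\rangle/\alpha_1\big)+\alpha_2^2U_2\big(\langle z,e_2\rangle/\alpha_2\big).$$
The map $z\mapsto(\langle z,e_1\rangle,\langle z,e_2\rangle)$ is a contraction that sends $W$ into $\mathbb R\times(-\infty,a\alpha_2]$. Squared norms and squared distances to this product split into sums. Hence $U$ is an $(\alpha_1^2\beta+\alpha_2^2\beta')$-peak function at $v$, and
$$\mathfrak b(v,W)\ge\beta_\infty+\alpha_2^2\Delta/2.$$

Otherwise, $|v|-a\ge\rho^2\alpha_2^2/3$. Project onto the direction of $v$ and use (P1) and (19):
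$$\mathfrak b(v,W)\ge\beta_\infty(|v|^2)\ge\beta_\infty+\rho^2\alpha_2^2\Delta/3.$$

The left inequality in (10) follows, with $c(\gamma)=\rho^2\Delta/6$.

*Step 4. The right inequality in (10).* We first prove that, for $0<a_1<R_1$,
$$\mathfrak b(a_1,[a_1,R_1])\le\beta_\infty(a_2^2),\qquad a_2=\frac{a_1}{1-a_1/R_1}.\tag{21}$$
Let $U$ be a $\beta$-peak function at $a_1$, with $\beta>1/2$. By (P2), we may assume $a_2<\sqrt\beta$.

On the half-plane $x\ge0$, the map $z\mapsto z/(1+z/R_1)$ is 1-Lipschitz, fixes 0, and sends $[a_2,\infty)$ onto $[a_1,R_1)$. Hence $\tilde U(z)=U(z/(1+z/R_1))$ is at most $\Phi_{\beta,[a_2,\infty)}$ there. It is nonpositive on $[a_2,\infty)$ and vanishes at $a_2$.

In fact, $\tilde U\le\frac{1-\beta}2+y^2$ on the whole half-plane. This is immediate outside the strip $\sqrt\beta/2\le x\le\sqrt\beta$. Inside the strip, it follows from the three-lines theorem applied to $\tilde U+\operatorname{Re}(\sqrt\beta-z)^2$.

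The maximum of $\tilde U$ on $[0,a_2]$ is nonnegative and is attained at some $a_3>0$. Put $H(z)=\frac12-\beta+y^2-x^2$, and note that $\tilde U\le H$ on the imaginary axis. By the gluing theorem, the function equal to $\max\{\tilde U-\tilde U(a_3),H\}$ for $x>0$ and to $H$ for $x\le0$ is subharmonic. It is a $\beta$-peak function for $\mathbb R$ at $a_3\le a_2$. Since $\beta_\infty$ is nondecreasing, (21) follows.

Now let $A=A(\gamma)$. Take step functions $v\in V((2q+1)A,1)$ with $|v|^2\to\gamma(2q+1)^{2+1/q}$. The segment from $v/(2q+1)$ to $v$ lies in $V(A,1)$. Apply (21) with $R_1=|v|$ and $a_1=|v|/(2q+1)$. Then $a_2\ge a$ and $a_2^2\to\Lambda_q\gamma$. By (P1) and (P3),
$$\beta_q(\gamma)-\frac12\le\beta_\infty(a_2^2)-\frac12\le\frac{a_2^2}\gamma\Big(\beta_\infty(\gamma)-\frac12\Big).$$
Passing to the limit completes the proof of (10).

*Step 5. Bounds on $\beta_\infty$.*

The lower bound is (P2). For the upper bound, let $U$ be a $\beta$-peak function for $\mathbb R$ at $a$, with $\beta>1/2$. Define $R_1>0$ by $\pi R_1^2/4=\beta-\frac12$. The inequality
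$$U(R_1\cos\zeta)\le R_1^2\operatorname{Re}\big(\tfrac12\sin2\zeta-\zeta\big)$$
holds for $\operatorname{Re}\zeta=0$, where its right side vanishes. It also holds for $\operatorname{Re}\zeta=\pi/4$, where its right side equals $|R_1\cos\zeta|^2+\frac12-\beta$.

Between these lines, the left side minus the right side is bounded above by $O(e^{2|\operatorname{Im}\zeta|})$. The critical growth for this strip is $e^{4|\operatorname{Im}\zeta|}$, so the Phragmén–Lindelöf theorem extends the inequality to the strip.

Taking $\zeta$ real gives $U<0$ on $[R_1/\sqrt2,R_1)$. On $[0,R_1/\sqrt2]$, we have $U\le x^2-\pi R_1^2/4<0$. Hence $a\ge R_1$, that is, $\beta\le\frac12+\frac\pi4\gamma$. ∎

### Proof of Theorem 4

We use two tail bounds from the proof of Theorem 1 in [20]. Under (3), for fixed $b\in(0,1)$ and $\gamma'>b$,
$$\mathrm P_0\big(S_u(b)>\sqrt{2bL}\big)\le N^{-b+o(1)},\qquad \sup_{\theta_u\in\Theta(r(\gamma'))}\mathrm P_{\theta_u}\big(S_u(b)\le\sqrt{2bL}\big)\to0.$$
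Let $J'\le\sqrt L$ tend to infinity so slowly that the following holds at every multiple $b\in(0,1)$ of $1/J'$. The first probability is at most $N^{-b+1/(2J')}$, and the second, with $\gamma'=b+1/J'$, is at most $1/J'$.

Since the classes $\Theta(r)$ are nested, we may assume (4) with $\beta<\gamma<1$. Then $\beta<\beta_q(\gamma)$ and Theorem 1 applies. Its exceptional event contributes at most $1/N$ to the Hamming risk, so we work outside that event.

There $\hat K\le2CN^{1-\beta}$, and thus $\tilde\beta\ge\beta+1/J'$. Summing over the possible values of $\tilde\beta$, the expected number of false positives is at most
$$J'N^{1-\beta-1/(2J')}=o(N^{1-\beta}).$$

Fix $t>0$. If $K\le tN^{1-\beta}$, there are at most $tN^{1-\beta}$ false negatives. Otherwise, for small $\varepsilon$, $\tilde\beta$ is one of at most four grid points in $[\beta+1/J',\beta+4/J']$. The expected number of false negatives is then at most $4K/J'=o(N^{1-\beta})$. Letting $t\to0$ finishes the proof. ∎

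### Proof of Theorem 5

The growth condition implies (3) for every $k\le s$. For the upper bound, apply Theorem 1 at an order that attains the maximum.

For the lower bound, choose $\delta$ so small that (16) holds at all $s$ orders. Take the products over $k$ of the priors from the proof of Theorem 2. The total variation distance between the two resulting laws is at most a sum of $s$ terms, each tending to zero. ∎

## Appendix

We need the Ohsawa–Takegoshi extension theorem, in the version of [16], for extension from a point.

**Fact 2.** *Let $\phi$ be psh on $\mathbb C^n$ with $\phi(v)=0$. There is an entire function $f$ with $f(v)=1$ and*
$$\int_{\mathbb C^n}|f(z)|^2e^{-\phi(z)}(1+|z-v|^2)^{-n-1}\,dx\,dy\le C(n).$$

### Proof of Lemma 1

Constants below do not depend on $N$ or on $v\in W$. Put
$$\Phi^\rho(z)=\min\Big\{\frac12-b+(1-\rho)|z|^2,\ \frac{1-b}2+(1-\rho)\operatorname{dist}(z,W)^2\Big\},$$
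so that $\Phi^0=\Phi_{b,W}$.

*Step 1. Peak functions with a margin.*

Fix $b'\in(b,\mathfrak b(W))$ and a ball in $W$ with centre $v_c$ and radius $r_0$. For $v\in W$, take a $b'$-peak function $U$ at $(1-\rho)v+\rho v_c$, and put
$$U_v(z)=U((1-\rho)z+\rho v_c).$$
Then $U_v(v)=0$, and $U_v\le0$ at all real points within $\rho r_0$ of $W$. By the convexity of $|z|^2$ and of $\operatorname{dist}(z,W)^2$, we can fix $\rho>0$ and $\delta\in(0,1-b)$ so small that $U_v\le\Phi^\rho-4\delta$.

As $W$ is bounded, we can next fix $\rho_1\in(0,\rho r_0/4)$ such that
$$U_v(z+h)+\rho_1(1+|z|^2)\le\Phi^{\rho/2}(z)-3\delta,\qquad z,h\in\mathbb C^n,\ |h|\le2\rho_1.\tag{22}$$
By Fact 1(c),
$$U_v(x+iy)\le\mathrm{const}\cdot|y|\qquad\text{if }\operatorname{dist}(x,W)\le2\rho_1,\ |y|\le\rho_1.\tag{23}$$

*Step 2. Approximate identities.*

Apply Fact 2 with $\phi=LU_v$ to obtain $f_v$. The mean value inequality on balls of radius $1/L$ gives
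$$|f_v(z)|^2\le\mathrm{const}\cdot L^{2n}(1+|z|)^{2n+2}\sup_{|h|\le1/L}N^{U_v(z+h)}.\tag{24}$$
Define
$$F_v(z)=f_v(z)\overline{f_v(\bar z)}\exp\Big(-\sqrt L\sum_i(z_i-v_i)^2\Big),\qquad \mathcal I_v=\int_{|x-v|\le\rho_1}F_v(x)\,dx.$$
The function $F_v$ is entire and nonnegative on $\mathbb R^n$. By (23) and (24),
$$F_v(x)\le\mathrm{const}\cdot L^{2n}e^{-\sqrt L|x-v|^2}\qquad\text{if }\operatorname{dist}(x,W)\le\rho_1.\tag{25}$$

The same two bounds give $|f_v|\le\mathrm{const}\cdot L^n$ on the complex ball of radius $1/L$ about $v$. By Cauchy's estimate, $|f_v|\ge1/2$ within distance $\mathrm{const}\cdot L^{-n-1}$ of $v$. Hence $\mathcal I_v\ge\mathrm{const}\cdot L^{-n(n+1)}$.

Cover $W$ by finitely many open balls of radius $\rho_1$ with centres $v^j\in W$. Choose continuous $\chi_j\ge0$, supported in these balls, with $\sum_j\chi_j=1$ on $W$. Put
$$G_0(z)=\sum_j\mathcal I_{v^j}^{-1}\int\chi_j(x)F_{v^j}(z+v^j-x)\,dx.$$
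This function is entire and real on $\mathbb R^n$.

For $z\in W$, the argument of $F_{v^j}$ stays within $\rho_1$ of $W$. By (25), arguments farther than $L^{-1/8}$ from $v^j$ contribute $o(\mathcal I_{v^j})$, both to this integral and to $\mathcal I_{v^j}$. So the $j$th term tends to $\chi_j(z)$ uniformly on $W$, and $\sup_W|G_0-1|\to0$.

The term $\rho_1(1+|z|^2)$ in (22) absorbs the polynomial factors in (24) and in $\mathcal I_v^{-1}$, as well as $e^{\sqrt L|z|^2}$. Since $\Phi^{\rho/2}(\bar z)=\Phi^{\rho/2}(z)$, we obtain for large $N$
$$|G_0(z)|\le N^{\Phi^{\rho/2}(z)-2\delta}\le N^{(1-\rho/2)|z|^2}.\tag{26}$$

*Step 3. Truncation.*

Expand $G_0=\sum_lP_l$ in homogeneous polynomials. By (26) and Cauchy's estimate,
$$|P_l(z)|\le t^{-l}N^{(1-\rho/2)t^2|z|^2}\qquad\text{for all }t>0.\tag{27}$$
Fix $R_0$ such that $W\subset\{|z|\le R_0\}$ and $(1-\rho/2)|z|^2\le\Phi^0(z)-2\delta$ for $|z|\ge R_0$. Put $G=\sum_{l\le D_0L}P_l$, with a large constant $D_0$.

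For $|z|\ge R_0$, (27) with $t=1$ gives $|G(z)|\le(D_0L+1)N^{\Phi^0(z)-2\delta}\le N^{\Phi^0(z)-\delta}$.

For $|z|\le R_0$, (27) with $t=2$ gives $|G-G_0|\le N^{-3}$ if $D_0$ is large enough. Since $\Phi^0\ge-1/2$, (26) yields $|G|\le N^{\Phi^0-\delta}$ on this ball too. Moreover, $\sup_W|G-1|\to0$.

Finally, (27) with $t=1/|z|$ gives $|G(z)|\le(D_0L+1)N(1+|z|)^{D_0L}\le N^{M(1+|z|)}$ for a suitable $M$. ∎
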